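# Exact Convergence Rates for Single Observation Search with Improving Hit-and-Run

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single observation search estimates a noisy objective by averaging over shrinking balls, and is known to converge when the balls shrink slowly enough. We determine how fast it converges when each point is sampled around the incumbent, as in improving hit-and-run. The almost sure convergence exponent is the least of three explicit terms. At an interior quadratic minimum with $d$ continuous variables, the best exponent under improving hit-and-run is $2/\max\{d,5\}$, against $2/(d+4)$ under uniform sampling. We also show that a variant with radii proportional to step lengths converges at rate $n^{-1/2}$, up to logarithms, in every dimension.

*Keywords:* Simulation optimization, adaptive search, improving hit-and-run, rate of convergence

## 1. Introduction

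A random search that sees its objective through noise must use one budget both to find good points and to confirm that they are good. Single observation methods use every evaluation for both purposes, by sharing it among nearby points.

We study the problem (P1),

$$\min_{x\in S} f(x),\qquad f(x)=\mathbb E[g(x,\xi)],$$

where $S$ is a finite union of compact convex subsets of a Euclidean space and only the measurable function $g$ can be observed. After $n$ observations an algorithm reports an *incumbent* $x_n^*$ and an estimate $\hat f_n^*$ of the optimal value $f^*$. Its error is

$$e_n=|\hat f_n^*-f^*|+f(x_n^*)-f^*.$$

Averaging over shrinking balls goes back to Baumert and Smith [3]; see also [1]. Kiatsupaibul, Smith and Zabinsky combined it with adaptive sampling in their single observation search algorithms (SOSA), first on convex sets [9] and then on mixed discrete-continuous sets [10]. Suppose the radii are of order $n^{-\beta}$ and the incumbent is chosen among the first $n^s$ points. They prove that $\hat f_n^*\to f^*$ with probability one (w.p.1) if $\beta<1/(2d^*)$ and $s<1-\beta d^*$, where $d^*$ is the largest dimension of a piece of $S$. Their proof uses only a lower bound on the sampling density. Their experiments use improving hit-and-run [17]. Does that sampler change the rate of convergence, and by how much?

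Rates are known for related methods. At a quadratic minimum in dimension $d$, nonadaptive search attains $n^{-2/(d+4)}$ [5, 16], and the thresholded blind search of Zhou and Spall [19] attains $n^{-1/\max\{d,4\}}$, both up to logarithms and counted in observations. A Gaussian process based search has a bound of about $n^{-1/(d+2)}$ [14], and another shrinking ball method has a finite-time bound [18]. Without noise, sampling near the incumbent is known to improve rates [12]. Tree searches with replications attain the minimax order $n^{-1/2}$ up to logarithms [2, 7]. We know of no earlier exact rate for SOSA with an adaptive sampler.

In this paper we find the exact exponent of SOSA for samplers centered at the incumbent (Theorems 1 and 2). We also show that convergence fails once $\beta>1/d$ (Theorem 3). The lower bounds hold w.p.1 for each fixed problem.

The insight is that a hit-and-run step lands within distance $r$ of its starting point with probability of order $r$, whatever the dimension. A good incumbent therefore attracts observations, which in turn improve the incumbent. At a quadratic minimum this feedback gives the one-dimensional exponent $2/5$ for all $d\le5$. For $d\ge5$ it gives $2/d$, the exponent of pure random search *without noise* (Corollary 2). Finally, we remove the remaining dependence of the exponent on $d$ by tying the radii to the steps (Theorem 5).

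## 2. Search Around the Incumbent

Let $B(x,r)=\{y\in S:|y-x|<r\}$ and $\mathcal X_n=\{X_1,\dots,X_n\}$. Let $\mathcal F_n$ be generated by $X_1,\xi_1,\dots,X_n,\xi_n$.

**SOSA, cf. [9, 10]**

The inputs are:

- a starting point $x_0^*\in S$ and $\mathcal F_{n-1}$ measurable sampling distributions $q_n$;
- radii $r_n=r_1n^{-\beta}$, with $r_1,\beta>0$;
- a slowing sequence $i_n=\lfloor n^s\rfloor$, with $0<s\le1$.

For $n=1,2,\dots$, do the following.

**Step 1:** Draw $X_n$ from $q_n$. Observe $Y_n=g(X_n,\xi_n)$, where $\xi_n$ is a fresh independent copy of $\xi$.

**Step 2:** With $I_k(y)=\mathbf 1\{X_k\in B(y,r_k)\}$ and $L_n(y)=\sum_{k\le n}I_k(y)$, set

$$\hat f_n(y)=\frac1{L_n(y)}\sum_{k\le n}I_k(y)Y_k,\qquad y\in\mathcal X_n.$$

**Step 3:** Let $x_n^*$ be the earliest minimizer of $\hat f_n$ over the *candidates* $\mathcal X_{i_n}$, and set $\hat f_n^*=\hat f_n(x_n^*)$.

An observation keeps the radius it was given. Old observations with large radii therefore remain in every later estimate that they cover.

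## 3. Convergence Rate Analysis

The letters $c,C$ denote positive deterministic constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The threshold in "for large $n$" and the constant in an almost sure $O(\cdot)$ may depend on the sample path.

**Assumption 1:** $S=S_1\cup\dots\cup S_K$, where $S_j$ is compact and convex of dimension $d_j$. A minimizer $x^*$ lies in $S_1$ and in no other piece, and $d=d_1\ge1$.

Put $d^*=\max_jd_j$ and $\mu=\sum_j\mu_j$, where $\mu_j$ is $d_j$-dimensional Lebesgue measure on $S_j$ (a unit mass if $d_j=0$). By convexity, $\mu_j(B(y,r))\asymp r^{d_j}$ for $y\in S_j$ and bounded $r$. Fix $\eta\in(0,1]$ such that $B(x^*,\eta)$ meets only $S_1$.

**Assumption 2:** For some $\kappa>0$, $f(x)-f^*\asymp|x-x^*|^\kappa$ on $S$.

This allows local minima at every scale.

**Assumption 3:** $|g(x,\xi)-f(x)|\le\alpha$ on $S$, and $\operatorname{Var}g(x,\xi)\ge\sigma^2>0$ on $B(x^*,\eta)$.

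The variance bound is used only for lower bounds on the error.

**Assumption 4:** There are $\lambda\in(0,d]$ and $b\ge1$ such that:

(a) $q_n\ge c\mu$;

(b) on $B(x^*,\eta)$, $q_n$ has a $\mu$-density that is $\asymp|y-x_{n-1}^*|^{\lambda-d}$;

(c) w.p.1, for large $n$, $q_n(U)\le n^b\mu(U)^{1/b}$ for all Borel sets $U$.

Uniform sampling has $\lambda=d$. Section 4 shows that improving hit-and-run has $\lambda=1$.

The rate is governed by

$$a^*=\min\{\beta,\ a_{\rm slow},\ a_{\rm noise}\},\qquad a_{\rm slow}=\frac{s}{d-s(d-\lambda)},\qquad a_{\rm noise}=\frac{1-\beta d}{2\kappa+\lambda-d},\tag{1}$$

where $a_{\rm noise}=\infty$ if $d\ge2\kappa+\lambda$. The three terms come from the size of the balls, the age of the candidates, and the noise.

Write $\rho_n=|x_n^*-x^*|$. For $|y-x^*|\le\eta/2$ and bounded $r$, Assumption 4 gives

$$q_k(B(y,r))\asymp r^d\,(r+|y-x_{k-1}^*|)^{\lambda-d}\le r^\lambda.\tag{2}$$

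Indeed, for $r>\eta/2$ both sides of $\asymp$ are of order one. For smaller $r$ the lower bound is immediate, as is the upper bound when $|y-x_{k-1}^*|\ge2r$. In the remaining case, integrate the density bound over $S_1\cap B(x_{k-1}^*,3r)$.

We use Lévy's zero-one law and the conditional Borel–Cantelli lemma [15], and the following standard estimate. Put $Z_k=Y_k-f(X_k)$. Given $\mathcal F_{k-1}$ measurable sets $U_k$, $k>j$, let $L_m,V_m,M_m$ be the sums over $j<k\le m$ of $\mathbf 1\{X_k\in U_k\}$, $q_k(U_k)$ and $\mathbf 1\{X_k\in U_k\}Z_k$. The processes

$$2^{L_m}e^{-V_m},\qquad 2^{-L_m}e^{V_m/2},\qquad \exp(hM_m-h^2\alpha^2L_m/2)\tag{3}$$

are supermartingales. Apply the maximal inequality to each, taking $h=\pm\alpha^{-1}\sqrt{2u/l}$ for $l=1,\dots,n$. Outside an event of probability at most $4ne^{-u}$,

$$L_m\le2V_m+2u,\qquad V_m\le2L_m+2u,\qquad |M_m|\le\alpha\sqrt{2uL_m}\qquad(m\le n).\tag{4}$$

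Thus w.p.1, for large $n$, (4) holds with $u=C\log n$ simultaneously for any polynomially many such sequences specified in advance.

Let $V_m(y)$ and $M_m(y)$ correspond to $j=0$ and $U_k=B(y,r_k)$. A sampled point is not specified in advance, so it needs a separate argument. As in smoothed analysis [8], a bound on the concentration of $q_n$ supplies one.

**Lemma 1.** *Under Assumptions 3 and 4(c), w.p.1, for large $n$, the sums $L_m(y),V_m(y),M_m(y)$ satisfy (4) with $u=C\log n$ for all $y\in\mathcal X_n$.*

*Proof.* Fix a large constant $v$. Let $\Gamma_j$ be the set of $y\in S$ for which (4), with $u=v\log j$, fails at some $m<j$. This set is $\mathcal F_{j-1}$ measurable, and $\mathbb E\mu(\Gamma_j)\le Cj^{1-v}$ by Fubini's theorem. Hence $\mu(\Gamma_j)\le j^{3-v}$ for large $j$. By Assumption 4(c), $q_j(\Gamma_j)\le j^{-2}$ for large $j$. So $X_j\notin\Gamma_j$ for all $j$ beyond some finite $j_0$.

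Now split each sum at $y=X_j$ into the terms $k<j$, $k=j$ and $k>j$. The first part has just been controlled, unless $j\le j_0$, in which case it has at most $j_0\le\log n$ terms. The second is one term. In the third, $B(X_j,r_k)$ is $\mathcal F_{k-1}$ measurable, so (4) applies with a union bound over $j\le n$. Adding the three parts proves the lemma. □

From now on in this section Assumptions 1–4 are in force. Put

$$W_n(y)=\sum_{k\le n}I_k(y)(Y_k-f^*),\qquad p=1/\beta-\lambda,$$

so that $\hat f_n(y)-f^*=W_n(y)/L_n(y)$. The next lemma measures the effect of old observations.

**Lemma 2.** *Let $\beta\le1/d$. There is a constant $C_0$ such that w.p.1, for large $n$, the following hold whenever $y\in\mathcal X_n$, $|y-x^*|\le t$ and $n^{-\beta}\le t\le\eta/2$. Write $L=L_n(y)$.*

*(i) $L\le C(n^{1-\beta\lambda}+\log n)$ and $|W_n(y)|\le C\big(t^\kappa L+t^{\kappa-p}+\log n+\sqrt{L\log n}\big)$.*

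*(ii) Suppose that*

$$L\ge C_0\,(t^{-p}+t^{-2\kappa}\log n).\tag{5}$$

*Then $|\hat f_n(y)-f^*|\le Ct^\kappa$. If also $|y-x^*|=t$, then $\hat f_n(y)-f^*\ge ct^\kappa$.*

*Proof.* By (2), $q_k(B(y,r_k))\le Cr_k^\lambda$. Summing and using Lemma 1, we get for every $r>0$

$$\#\{k\le n:I_k(y)=1,\ r_k\ge r\}\le C(r^{-p}+\log n).\tag{6}$$

Taking $r=r_n$ bounds $L$. An observation with $I_k(y)=1$ has $0\le f(X_k)-f^*\le C(t+r_k)^\kappa$. Those with $r_k<t$ contribute at most $Ct^\kappa L$ in total. By (6), the others contribute at most

$$C\sum_{j\ge0:\ 2^jt\le r_1}(2^jt)^\kappa\big((2^jt)^{-p}+\log n\big)\le C(t^{\kappa-p}+\log n).$$

Lemma 1 bounds the noise. This proves (i), and the first claim of (ii) follows.

If $|y-x^*|=t$ and $C_0$ is large, (5) and (6) show that at least $L/2$ of the observations have $r_k<t/2$. Each of these has $f(X_k)-f^*\ge ct^\kappa$. The average noise is at most $Ct^\kappa/\sqrt{C_0}$, which proves the second claim. □

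**Theorem 1.** *Let $\beta<1/d^*$. If $0<a\le\beta$ and $a<\min\{a_{\rm slow},a_{\rm noise}\}$, then*

$$e_n=O(n^{-\kappa a})\quad\text{w.p.1.}$$

*Proof.* The number $\delta=1-\beta d-a\max\{0,2\kappa+\lambda-d\}$ is positive. Choose $\theta<1$ such that

$$\theta\ge\beta d,\qquad \theta d\ge d-\lambda,\qquad a(1-\theta)d<\delta.$$

Let $A=A_n$ be the maximum of $1$ and the numbers $k^a\rho_k$, $1\le k<n$. Then $A\le Cn^a$. Put $t_0=C_1A^\theta n^{-a}$, with $C_1\ge1$ chosen below. Note that $t_0\ge n^{-a}\ge n^{-\beta}$ and $t_0\to0$. We show that $\rho_n\le Ct_0$ for large $n$.

First, we verify (5) whenever $y\in\mathcal X_n$, $|y-x^*|\le t$ and $t_0\le t\le\eta/2$. For $n/2<k\le n$,

$$r_k+|y-x_{k-1}^*|\le C(t+An^{-a})\le CA^{1-\theta}t.$$

By (2), $V_n(y)\ge\Lambda:=cA^{-(1-\theta)d}n^{1-\beta d}t^{\lambda-d}$, with $c$ independent of $C_1$. Moreover,

$$\Lambda t^p=cA^{-(1-\theta)d}(n^\beta t)^{1/\beta-d}\ge cC_1^{1/\beta-d}A^{\theta/\beta-d}\ge cC_1^{1/\beta-d},$$

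$$\Lambda t^{2\kappa}\ge cn^{\delta-a(1-\theta)d}.$$

For $C_1$ large, Lemma 1 now gives (5).

Second, we find a good candidate. Let $t_1$ be the least integer power of two with $t_1\ge t_0$. For $i_n/2<k\le i_n$ we have $t_1+\rho_{k-1}\le CAn^{-sa}$. Hence

$$\sum_{k\le i_n}q_k(B(x^*,t_1))\ge cn^s(A^\theta n^{-a})^d(An^{-sa})^{\lambda-d}\ge cn^{s(1-a/a_{\rm slow})}.$$

There are $O(\log n)$ possible values of $t_1$, so by (4) some candidate lies in $B(x^*,t_1)$. Lemma 2(ii) then gives $\hat f_n^*-f^*\le Ct_0^\kappa$.

Third, we exclude distant candidates. One at distance $t\in[t_0,\eta/2]$ from $x^*$ has an estimate of at least $f^*+ct^\kappa$, by Lemma 2(ii). One at distance above $\eta/2$ has at least $cn^{1-\beta d^*}$ observations, by Assumption 4(a) and Lemma 1. All but boundedly many of them come from outside $B(x^*,\eta/4)$, so its estimate is at least $f^*+c$. Therefore $\rho_n\le Ct_0$.

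We have shown that $A_{n+1}\le\max\{A_n,CA_n^\theta\}$ for large $n$. Since $\theta<1$, the sequence $A_n$ is bounded. Thus $\rho_n=O(n^{-a})$, and Lemma 2(ii) at $y=x_n^*$ gives $|\hat f_n^*-f^*|=O(n^{-\kappa a})$. □

We next show that none of the terms in (1) can be improved, starting with the first two.

**Lemma 3.** *The following hold w.p.1.*

*(i) For every $a>a_{\rm slow}$, $\rho_n\ge n^{-a}$ for large $n$.*

*(ii) If $\beta<1/(2\kappa+\lambda)$ and $\rho_n=O(r_n)$, then $\liminf_n(\hat f_n^*-f^*)/r_n^\kappa>0$.*

*Proof.* (i) Call $w>0$ admissible if w.p.1 $|X_k-x^*|\ge k^{-w}$ for large $k$. By (2) and Borel–Cantelli, every $w>1/\lambda$ is admissible. If $w$ is admissible then $\rho_n\ge n^{-sw}$ for large $n$, since w.p.1 no $X_k$ equals $x^*$. Then (2) gives

$$q_k(B(x^*,k^{-w'}))\le Ck^{-w'd+sw(d-\lambda)}$$

for large $k$. So every $w'>(1+sw(d-\lambda))/d$ is admissible. The infimum $w_0$ of the admissible numbers therefore satisfies $w_0d\le1+sw_0(d-\lambda)$, that is, $sw_0\le a_{\rm slow}$.

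(ii) Work on the event that $\rho_n\le Gr_n$ for all $n\ge1$, with $G$ fixed. By (2) and Lemma 1, $L_n(x_n^*)\ge cnr_n^\lambda$. By (2) and (4), at most $C\varepsilon^\lambda nr_n^\lambda+C\log n$ of the first $n$ points lie in $B(x^*,\varepsilon r_n)$. For small fixed $\varepsilon$, half of the incumbent's observations thus have $f(X_k)-f^*\ge c(\varepsilon r_n)^\kappa$. The average noise is $O(\sqrt{\log n/(nr_n^\lambda)})=o(r_n^\kappa)$. □

For the noise term, fix $a,G>0$ and define the event

$$E=\{e_n\le Gn^{-\kappa a}\text{ for all }n\ge1\}.$$

Constants may now depend on $a$ and $G$. On $E$ we have $\rho_n\le Cn^{-a}$. Lemma 4 shows that $E$ is incompatible with good candidates that have few observations. Lemma 5 shows that such candidates keep appearing.

**Lemma 4.** *Let $\beta\le1/d$, $0<h<2\kappa\min\{a,\beta\}$ and $C'>0$. W.p.1 on $E$, there are only finitely many $n$ for which some $y\in\mathcal X_{i_n}$ satisfies*

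$$|y-x^*|\le C'n^{-a},\qquad W_n(y)\le n^{h/2},\qquad L_n(y)\le n^{\kappa a+h/2}.\tag{7}$$

*Proof.* Choose $h'$ with $h<h'<2\kappa\min\{a,\beta\}$ and put $l=\lceil n^{h'}\rceil$. Condition on $\mathcal F_n$, with $n$ large, and let $y$ be the earliest candidate satisfying (7). Let $T$ be the iteration at which $y$ receives its $l$th further observation. It is finite w.p.1, because $q_k(B(y,r_k))\ge cr_k^d$ and $\sum_kr_k^d=\infty$.

The sum $\Sigma=M_T(y)-M_n(y)$ has conditional mean zero and variance at least $\sigma^2l$. By (3), its fourth moment is at most $Cl^2$. Hölder's inequality gives $\mathbb E[\Sigma^-\mid\mathcal F_n]=\frac12\mathbb E[|\Sigma|\mid\mathcal F_n]\ge c\sqrt l$. By the Paley–Zygmund inequality, $\Sigma\le-c\sqrt l$ with conditional probability at least $c$. In that event,

$$W_T(y)\le n^{h/2}+Cl\,n^{-\kappa\min\{a,\beta\}}-c\sqrt l\le-\tfrac c2\sqrt l,$$

while $L_T(y)=L_n(y)+l=o(n^{\kappa a}\sqrt l)$. Hence $f^*-\hat f_T^*>Gn^{-\kappa a}\ge GT^{-\kappa a}$, and $E$ fails.

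So $\mathbb P(E\mid\mathcal F_n)\le1-c$ whenever $n$ is large and (7) holds. But $\mathbb P(E\mid\mathcal F_n)\to1$ w.p.1 on $E$. □

**Lemma 5.** *Let $\beta\le1/d$, $a<a_{\rm slow}$, $\varepsilon>0$ and $\nu=1-\beta d+a(d-\lambda)$. W.p.1 on $E$, for infinitely many $n$, some $y\in\mathcal X_{i_n}$ has $|y-x^*|\le Cn^{-a}$ and $L_n(y)\le n^{\nu+\varepsilon}$.*

*Proof.* Let $m$ range over powers of two and put $t=m^{-a/s}$. Let $N_m$ count the $k\le m$ with $X_k\in B(x^*,2t)$. On $E$, (2) and (4) give $N_m\ge cm^\zeta$ for large $m$, where $\zeta=1-a/a_{\rm slow}>0$. Hence $N_m\ge2^{\zeta/2}N_{m/2}$ for infinitely many $m$. Fix a large such $m$.

At most $N_{m/2}$ of the $N_m$ indices are at most $m/2$. So (4) gives $\sum_{m/2<k\le m}q_k(B(x^*,2t))\ge cN_m$. By Assumption 4(b) and (2), the density of $q_k$ on this ball is at least $ct^{-d}q_k(B(x^*,2t))$. Consequently, for subsets $U_k$ of the ball,

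$$\sum_{m/2<k\le m}q_k(U_k)\ge cN_mt^{-d}\min_k\mu(U_k).\tag{8}$$

Choose an integer power of two $\delta$ with $(t/\delta)^d\asymp N_m/\log^2m$, and put $\delta'=\delta/\log^3m$. For each of the $O(\log m)$ possible values of $\delta$, fix in advance a maximal $3\delta$-separated subset of $B(x^*,t)$. Call the $\delta$-balls around its points *cells*. They are disjoint and number $J\asymp(t/\delta)^d$.

The $\delta'$-balls around $X_1,\dots,X_m$ cover a part of the cells of measure at most $CN_m(\delta')^d\le Ct^d/\log m$. Thus at least $J/2$ cells stay at least half uncovered. For any cell, let $U_k$ be the part not covered by the first $k-1$ of these balls. For a cell that stays half uncovered, the sum in (8) is at least $c\log^2m$. Applying (4) to all cells, we obtain a set $\mathcal Y$ of at least $J/2$ points $X_k$ with $m/2<k\le m$. They lie in distinct cells, and each is at distance at least $\delta'$ from every earlier point.

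Let $n_y\asymp m^{1/s}$ be the iteration at which $y\in\mathcal Y$ becomes a candidate. For $2\le k\le n_y$, the incumbent $x_{k-1}^*$ was sampled before $y$, so $|y-x_{k-1}^*|\ge\delta'$. If $|y-x|\ge\delta'$ and $z$ is in the cell of $y$, then $|z-x|\le3|y-x|\log^3m$. Therefore, for every $x\in S$,

$$\sum_{y\in\mathcal Y:\ |y-x|\ge\delta'}|y-x|^{\lambda-d}\le\frac{C(\log m)^{3d}}{\delta^d}\int_{B(x^*,2t)}|z-x|^{\lambda-d}\mu(dz)\le C(\log m)^{3d}Jt^{\lambda-d}.$$

Together with (2), this yields

$$\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}V_{n_y}(y)\le1+C(\log m)^{3d}t^{\lambda-d}\sum_{k\le Cm^{1/s}}r_k^d\le C(\log m)^{3d+1}m^{\nu/s}.$$

Choose a $y$ whose term is at most the average, and apply Lemma 1 at $n=n_y$. □

**Theorem 2.** *If $\beta\le1/d$ and $a>a^*$, then*

$$\limsup_{n\to\infty}n^{\kappa a}e_n=\infty\quad\text{w.p.1.}$$

*Proof.* It suffices to show that $\mathbb P(E)=0$ for each $G$ and for $a$ slightly above $a^*$. Lemma 3(i) does so if $a^*=a_{\rm slow}$. Lemma 3(ii) does so if $a^*=\beta<1/(2\kappa+\lambda)$. Two cases remain.

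Suppose $a^*=\beta\ge1/(2\kappa+\lambda)$. On $E$, Lemma 2(i) gives $L_n(x_n^*)\le Cn^{2\kappa\beta}$, and hence $W_n(x_n^*)\le Cn^{2\kappa\beta-\kappa a}$. Since $a>\beta$, we can choose $h$ with $\max\{0,4\kappa\beta-2\kappa a\}<h<2\kappa\beta$. Then $y=x_n^*$ satisfies (7) for all large $n$, and Lemma 4 gives $\mathbb P(E)=0$.

Finally, suppose $a^*=a_{\rm noise}<a<\min\{\beta,a_{\rm slow}\}$. Then $\nu<2\kappa a$, so we can choose $\varepsilon,h$ with $\nu+\varepsilon<h<2\kappa a$. Also $ap\le\nu$, because $\nu-ap=(1-\beta d)(1-a/\beta)$. For the candidates of Lemma 5, Lemma 2(i) with $t=Cn^{-a}$ gives

$$W_n(y)\le C\big(n^{\nu+\varepsilon-\kappa a}+n^{(\nu+\varepsilon)/2}\log n\big)\le n^{h/2}$$

for large $n$. So (7) holds infinitely often on $E$, and again $\mathbb P(E)=0$. □

With faster radii, a candidate can keep an estimate below $f^*$ forever.

**Theorem 3.** *If $\beta>1/d$, then $\limsup_ne_n>0$ w.p.1.*

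*Proof.* On $B(x^*,\eta)$ the noise satisfies $\mathbb EZ^-\ge\sigma^2/(2\alpha)$ and $Z^-\le\alpha$. Hence, for small $t\in(0,\eta/6)$ and $\varepsilon>0$,

$$\mathbb P(g(x,\xi)\le f^*-\varepsilon)\ge\varepsilon\quad\text{on }U=\{x\in S:2t<|x-x^*|<3t\}.$$

Since $\sum_kr_k^d<\infty$, almost every $y\in U$ receives finitely many observations, and so has a final value $W_\infty(y)$. Put $F_n(w)=\{y\in U:W_n(y)<w\}$, and define $F_\infty(w)$ likewise among the points with finitely many observations. Then $\mu(F_n(w))\to\mu(F_\infty(w))$.

Fix $N$ and $w$. We claim that w.p.1, if $\rho_k\le t$ for all $k\ge N$ and $\mu(F_\infty(w))>0$, then $F_\infty(w-\varepsilon)$ has positive measure and contains a sampled point. Let $D$ be the event that this implication fails, and take $n\ge N$.

The function $W_n$ is locally constant off finitely many spheres. So, with conditional probability at least $c\varepsilon\mu(F_n(w))$ given $\mathcal F_n$, we have $X_{n+1}\in F_n(w)$, $Y_{n+1}\le f^*-\varepsilon$, and $\mu(F)>0$ for $F=F_n(w)\cap B(X_{n+1},r_{n+1})$. In that event $W_{n+1}<w-\varepsilon$ on $F$.

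Consider the later balls $B(X_k,r_k)$ for which $\rho_{k-1}\le t$. By (2), they cover a given point of $U$ with conditional probability at most $\tau_n=C\sum_{k>n}r_k^d$. By Fubini's theorem and Markov's inequality, with conditional probability at least $1-2\tau_n$ they miss both $X_{n+1}$ and a subset of $F$ of positive measure. Then $D$ does not occur. Thus

$$\mathbb P(D^c\mid\mathcal F_n)\ge c\varepsilon\mu(F_n(w))(1-2\tau_n).$$

On $D$ the left side tends to zero w.p.1, while the right side has a positive limit. This proves the claim.

If $\rho_n\not\to0$, there is nothing to prove. Otherwise, start from any $w\in\varepsilon\mathbb Z$ with $\mu(F_\infty(w))>0$ and apply the claim repeatedly. We obtain a sampled point with finitely many observations and $W_\infty(y)<0$. It eventually becomes a candidate, so $\limsup_n\hat f_n^*<f^*$. □

**Corollary 1.** *If $\beta<1/d^*$, then*

$$\limsup_{n\to\infty}\frac{\log e_n}{\log n}=-\kappa a^*\quad\text{w.p.1.}$$

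*If also $\beta<\min\{a_{\rm slow},a_{\rm noise}\}$, then w.p.1 the ratio $(\hat f_n^*-f^*)/r_n^\kappa$ has a positive lower limit and a finite upper limit.*

*If $d=d^*$, the supremum of the exponents $\gamma$ for which some tuning $(r_1,\beta,s)$ gives $e_n=O(n^{-\gamma})$ w.p.1 is*

$$\frac{\kappa}{\max\{d,\ 2\kappa+\lambda\}}.$$

*Proof.* The first statement combines Theorems 1 and 2. In the second, the hypotheses imply $\beta<1/(2\kappa+\lambda)$, so Theorem 1 with $a=\beta$ and Lemma 3(ii) apply.

For the third, Theorems 2 and 3 bound $\gamma/\kappa$ by the maximum of $\min\{\beta,a_{\rm noise}\}$ over $\beta\le1/d$. This maximum is $1/\max\{d,2\kappa+\lambda\}$. Let $\beta$ increase to that value and take $s\in(\beta d,1)$. Then $a_{\rm slow}\ge s/d>\beta$, so $a^*=\beta$. □

The condition $d=d^*$ holds for mixed-integer sets whose cross sections all have the same dimension. In the range $1/d^*\le\beta\le1/d$ we have proved only the lower bound.

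## 4. The Case of Improving Hit-and-Run

A hit-and-run step [13] chooses a uniformly random line through the current point, and then a uniform point on the chord that the set cuts from that line. Improving hit-and-run [17] takes each step from the incumbent.

For disjoint pieces we use the following mixed version. With a fixed probability $\pi\in(0,1)$, draw $X_n$ from $\mu/\mu(S)$. Otherwise, take a hit-and-run step from $x_{n-1}^*$ within its own piece, staying put if that piece is a singleton. When $K=1$ we also allow $\pi=0$, which is the classical sampler. We take $x_0^*$ in the relative interior of a piece.

Near a corner the chords can be arbitrarily short, which threatens Assumption 4(c). The slowing sequence keeps the incumbent from approaching the boundary too fast.

**Theorem 4.** *Suppose Assumption 1 holds, the pieces are disjoint, $x^*$ is in the relative interior of $S_1$, and $s<1$. Then, for small $\eta$, improving hit-and-run satisfies Assumption 4 with $\lambda=1$.*

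*Proof.* In polar coordinates, a step from $x$ in a piece of dimension $d_j\ge1$ has density

$$\frac{c_j}{\chi(x,y)\,|x-y|^{d_j-1}},\tag{9}$$

where $\chi(x,y)$ is the length of the chord through $x$ and $y$. Part (a) follows from the uniform draws, or from (9) when $\pi=0$.

For small $\eta$, every chord of $S_1$ through a point of $B(x^*,\eta)$ has length of order one. This gives (b) when the incumbent is in $S_1$. When it is in another piece, both sides of (b) are of order one.

For (c), let $\Delta(x)$ be the distance from $x$ to the relative boundary of its piece, capped at 1, with $\Delta=1$ on singletons. This function is concave on each piece. So a step from $x$ lands in $\{\Delta<u\Delta(x)\}$ with probability at most $u$. A uniform draw lands in $\{\Delta<u\}$ with probability at most $Cu$. Hence w.p.1 all $\Delta(X_n)$ are positive, and for large $n$

$$\Delta(X_n)\ge n^{-2}\Delta(x_{n-1}^*).$$

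Put $v=2/(1-s)$, so that $2+sv=v$. The index of $x_{n-1}^*$ is at most $(n-1)^s$. Induction therefore gives $\Delta(X_n)\ge\omega n^{-v}$ for all $n$, with a random $\omega>0$.

Finally, $\chi(x,y)\ge2\Delta(x)$ and $\int_U|x-y|^{1-d_j}\mu_j(dy)\le C\mu_j(U)^{1/d_j}$. Thus $q_n(U)\le C\omega^{-1}n^v\mu(U)^{1/d^*}$ for $n\ge2$, and (c) holds with $b=\max\{v+1,d^*\}$. □

**Corollary 2.** *Under the hypotheses of Theorem 4, with Assumptions 2 and 3 and $d=d^*$, the supremum of the almost sure convergence exponents of SOSA with improving hit-and-run is $\kappa/\max\{d,2\kappa+1\}$. With uniform sampling it is $\kappa/(d+2\kappa)$.*

*Proof.* Apply Corollary 1 with $\lambda=1$ and with $\lambda=d$. Its proof approaches the supremum with $s<1$. □

## 5. The Case of Step-Dependent Radii

As $\lambda\downarrow0$, the exponent in Corollary 1 approaches $1/2$ if $d\le2\kappa$, but it never exceeds $\kappa/d$. The reason is that a single radius must be small near the incumbent and yet large enough to cover the rest of $S$.

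We remove this conflict by changing the algorithm. Put $\ell_n=\log(n+8)$ and $D_n(y)=|y-x_{n-1}^*|+1/n$. Take

$$q_n(dy)\propto D_n(y)^{-d}\mu(dy),\qquad r_n=D_n(X_n)/\ell_n,\qquad i_n=n.\tag{10}$$

Scale-free steps of this kind appear in [6, 11]. Radii that vary inversely with the sampling density come from variable kernel estimation [4]. The algorithm (10) still makes one observation per point, and it does not need to know $\kappa$.

**Theorem 5.** *Suppose Assumptions 1–3 hold, $\kappa\ge1/2$, and all pieces have dimension $d$. Then SOSA modified as in (10) satisfies*

$$e_n=O\Big(\sqrt{(\log n)^{d+2}/n}\Big)\quad\text{w.p.1.}$$

*Proof.* Put $\epsilon_n=(\ell_n^{d+2}/n)^{1/2}$. Since $\mu(B(x,r))\asymp r^d$, we have $\int D_n^{-d}\,d\mu\asymp\ell_n$. The density of $q_n$ is at most $Cn^d$, so Assumption 4(c) holds.

Observation $k$ contributes to $y$ exactly when $X_k$ lies in the $\mathcal F_{k-1}$ measurable set $U_k(y)=\{x\in S:|x-y|<D_k(x)/\ell_k\}$. The function $D_k$ is 1-Lipschitz and $\ell_k\ge2$. Hence $D_k\asymp D_k(y)$ on $U_k(y)$, and

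$$B\big(y,D_k(y)/(2\ell_k)\big)\subset U_k(y)\subset B\big(y,2D_k(y)/\ell_k\big).\tag{11}$$

It follows that $q_k(U_k(y))\asymp\ell_k^{-d-1}$, *wherever $y$ and the incumbent are*. The proof of Lemma 1 applies unchanged to the sets $U_k(y)$. So for large $n$, all $y\in\mathcal X_n$ and all $m\le n$,

$$L_n(y)\ge cn\ell_n^{-d-1},\qquad L_m(y)\le C(m\ell_m^{-d-1}+\log n),\qquad \frac{|M_n(y)|}{L_n(y)}\le C\epsilon_n.\tag{12}$$

Let $A=A_n$ be the maximum of 1 and the numbers $\rho_{k-1}^\kappa/\epsilon_k$, $k\le n$. Since $\kappa\ge1/2$, we have $D_k(x^*)^\kappa\le CA\epsilon_k$ for $k\le n$.

By (4), some $z=X_k$ with $n/2<k\le n$ lies in $U_k(x^*)$. By (11), $|z-x^*|^\kappa\le CA\epsilon_n\ell_n^{-\kappa}$, and each observation $j$ contributing to $z$ satisfies

$$f(X_j)-f^*\le C|z-x^*|^\kappa+CA\epsilon_j\ell_j^{-\kappa}.$$

Summing over dyadic blocks of $j$ with (12) gives $\sum_{j\le n}I_j(z)\epsilon_j\ell_j^{-\kappa}\le CL_n(z)\epsilon_n\ell_n^{-\kappa}$. Hence

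$$-C\epsilon_n\le\hat f_n^*-f^*\le C(A\ell_n^{-\kappa}+1)\epsilon_n.\tag{13}$$

Now consider a candidate $y$ at distance $t$ from $x^*$. By (12), at least half of its observations have $k>cn$. If $t^\kappa\ge CA\epsilon_n\ell_n^{-\kappa}$ with $C$ large, then (11) places those observations within $t/2$ of $y$. In that case $\hat f_n(y)-f^*\ge ct^\kappa-C\epsilon_n$. Comparing with (13), we get $\rho_n^\kappa\le C(A\ell_n^{-\kappa}+1)\epsilon_n$.

Thus $A_{n+1}\le\max\{A_n,A_n/2+C\}$ for large $n$. So $A_n$ is bounded, and $e_n=O(\epsilon_n)$. □

## 6. Examples

Take an interior quadratic minimum, so that $\kappa=2$, with all pieces of dimension $d$. The table gives the supremum of the exponents $\gamma$ with $e_n=O(n^{-\gamma})$ w.p.1. The entries are computed from the theorems above, not from simulations.

| Sampler and tuning | General $d$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
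| Uniform, best tuning | $2/(d+4)$ | 1/3 | 2/7 | 2/9 | 1/7 |
| Hit-and-run, tunings covered by [10] | $\min\{1/d,2/5\}$ | 2/5 | 1/3 | 1/5 | 1/10 |
| Hit-and-run, best tuning | $2/\max\{d,5\}$ | 2/5 | 2/5 | 2/5 | 1/5 |

For $d\ge5$, staying within the earlier convergence guarantee costs half of the exponent. It even leaves hit-and-run slower than well tuned uniform sampling. Algorithm (10) attains every exponent below $1/2$ in each column.

The experiment in [10] has three continuous variables and uses $\beta=0.03$ and $s=0.9$. Its optimum is on the boundary, so Theorem 4 does not cover that test problem. At an interior quadratic minimum, the same tuning has $a_{\rm slow}=0.75$ and $a_{\rm noise}=0.455$. By Corollary 1, the optimal value is then eventually overestimated by an amount of exact order $n^{-0.06}$. Keeping $s=0.9$ and raising $\beta$ to $0.2$ gives $e_n\le n^{-0.4+o(1)}$.

In conclusion, with improving hit-and-run a large slowing exponent does not force slowly shrinking balls. For the best asymptotic rate, $\beta$ should be just below $1/\max\{d,2\kappa+1\}$, and any $s\in(\beta d,1)$ will do.
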